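# Reinforcement Learning in Factored MDPs with Shared Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A factored MDP with $m$ components can be learned with regret $\tilde O(\mathrm{poly}(m)\sqrt T)$. This guarantee rests on two assumptions: each component is influenced only by its neighbors, and the components are randomized independently. We keep the first and weaken the second by letting each pair of neighbors share one unobserved shock. The number of parameters is still linear in $m$, but the regret is now governed by the geometry of the graph.

Suppose that the degree and horizon are bounded and that each component has $K\ge\mathrm{polylog}(T)$ states. We show that the minimax regret is of order $T$ times the number of edges that must be cut to leave pieces of size $\Theta(\log_K T)$. While $\log_KT$ is small compared with $m$, this gives $mT/\log_KT$ on a line, $mT/(\log_KT)^{1/D}$ on a $D$-dimensional grid and $mT$ on an expander. If shocks occur only with a small probability $p$, the best exponent of $T$ achievable with a factor polynomial in $m$ is $\frac12+\Theta(\log K/\log(1/p))$. Posterior sampling attains these rates without being told where to cut.

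## 1 Introduction

We study an agent that learns to control a large system of locally interacting parts. Factored MDPs are the standard model for such systems [1]. Osband and Van Roy [2] showed that their regret can be bounded by $\sqrt T$ times a polynomial in the number of parameters, up to logarithms. Later work sharpened the polynomial [3, 4] and treated non-episodic problems [5, 6] and unknown structure [7].

The motivating example in [2] is a production line in which, during one step, a machine is affected only by the machines next to it. The formal model asks for more than this: the next states of the machines must also be conditionally independent. The key lemma of [2], which bounds the error of a transition by the errors of its factors, needs that independence. Yet two adjacent machines that share a conveyor or a power supply will respond to the same random events. We ask how much of the guarantee comes from locality and how much from independence.

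To separate the two, we place an unobserved random shock on each edge of the interaction graph. Influence stays local, non-adjacent machines stay independent, and the model stays compact. We obtain three results.

- On every bounded-degree graph, the minimax regret is determined by the cost of cutting the graph into pieces of logarithmic size. The lower bound holds even if the agent knows all rewards and every single-machine transition law.
- On the production line we find the minimax regret up to a universal constant, jointly in the number of machines, the alphabet, the horizon and the time.
- When shocks are rare, the regret exponent approaches $\frac12$ on every bounded-degree graph. It exceeds $\frac12$ for every positive shock rate.

The bounds in [1–7] all assume independent factors. Approximate factorization [8] charges departures from independence as a bias, and the truncation methods for networked systems in [9] also assume independent transitions. The closest statistical work we know is that of Acharya et al. [10]. They learn causal networks whose *confounded components* have bounded size, and they prove a lower bound exponential in that size. In our model the entire graph is one confounded component. Our lower bounds hide a key, as theirs does and as combination locks do in reinforcement learning [11]. The difficulty is to make ignorance of the key cost as much as an optimal cut of an arbitrary graph.

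For this we construct local linear codes. The rate of such codes is limited by a partition argument of Bravyi, Poulin and Terhal [12]. Binary codes meeting that limit are known on Euclidean grids [13, 14], and Baspin [13] gives a partial converse on other graphs. Over a larger alphabet, our construction meets the partition bound on every bounded-degree graph, up to a factor depending only on the degree. It uses a fractional partition program studied by Lovász [15] and the rounding of Kleinberg and Tardos [16]. For rare shocks we extend the key lemma of [2] using cumulants, in the style of the bounds for dependency graphs in [17].

## 2 Problem formulation

We use the episodic setting of [2]. An MDP $M$ has states $\mathcal S$, actions $\mathcal A$, mean reward $R^M$, transition law $P^M$, horizon $\tau\ge2$ and a known initial distribution $\rho$. A policy $\mu$ assigns an action $\mu(s,i)$ to each state $s$ and step $i\le\tau$. Its value from step $i$ is $V^M_{\mu,i}$. The optimal value and action-value functions are $V^M_i$ and $Q^M_i$. We write $\rho V=\sum_s\rho(s)V(s)$.

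The agent interacts with an unknown $M^*$ for $L\ge2$ episodes, or $T=L\tau$ steps. It chooses a policy $\mu_k$ for episode $k$ using its past observations, and visits the state-action pair $x_{k,i}$ at step $i$. Its regret is
$$\mathrm{Regret}(T,\pi,M^*)=\sum_{k=1}^L\Delta_k,\qquad \Delta_k=\rho V^{M^*}_1-\rho V^{M^*}_{\mu_k,1}.$$
Logarithms are natural unless a base is shown.

## 3 Factored MDPs with shared noise

Let $G$ be a known connected graph on $m\ge2$ machines with degrees at most $d$, where $d\ge2$. Each machine has $K\ge5$ states and $K$ actions. For a set $U$ of machines, $x[U]$ denotes their states and actions, and $U^+$ is $U$ together with its neighbors. We write $v^+$ for $\{v\}^+$.

Machine $v$ earns an individually observed reward $r_v\in[0,1]$, whose mean given the past is $R_v(x[v^+])$. The reward of the MDP is $\sum_v r_v$.

**Definition 1 (Shared noise at rate $p$).** The class $\mathcal M_p$ consists of the MDPs with such rewards and with transitions
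$$P(s'\mid x)=\sum_{\omega}\ \prod_{e}\lambda_e(\omega_e)\ \prod_{v}P_v\big(s'[v]\ \big|\ x[v^+],\omega[v]\big).$$
Each edge $e$ carries an unobserved shock $\omega_e\in\{0,\dots,K-1\}$ with law $\lambda_e$ satisfying $\lambda_e(0)\ge1-p$. The vector $\omega[v]$ lists the shocks on the edges at $v$.

Thus $\mathcal M_0$ is a class of ordinary factored MDPs, and $\mathcal M_1$ leaves the shocks unrestricted. Every $\mathcal M_p$ has $O(mK^{3d+3})$ parameters. Influence is local in the following sense:
$$\text{the law }P_U(\cdot\mid x)\text{ of }s'[U]\text{ depends on }x\text{ only through }x[U^+].\tag{1}$$
We write $\mathrm{Reg}_p(T)$ for the minimax expected regret over $\mathcal M_p$, with worst-case $\rho$.

**Definition 2 (Cutting cost).** For real $b\ge1$, let $\kappa(b)=\kappa_G(b)$ be the least number of edges joining different blocks, over all partitions of the machines into blocks of size at most $b$.

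Since $G$ is connected, $\kappa(b)\ge m/b-1$. Hence $\kappa(b)\ge m/(2b)$ when $b\le m/2$. We will also use that $G$ has at most $md^{2(n-1)}$ connected sets of size $n$, since each is traced by a walk around a spanning tree.

## 4 Results

The algorithms are described in Section 6. Bounds for posterior sampling (PSRL) are in expectation over $M^*$ drawn from its prior, which may be any distribution on the class in question.

**Theorem 1 (Regret from cutting the graph).** *For every integer $b\ge1$ and every $M^*\in\mathcal M_1$, UCRL-Blocks with a partition attaining $\kappa(b)$ satisfies*
$$\mathbb E[\mathrm{Regret}]\le 2d^\tau L\,\kappa(b)+17m\tau^2\sqrt{K^{3b}L\log(8T^2)}.$$
*PSRL satisfies this bound for all $b$ simultaneously, with the first term multiplied by $\tau+1$.*

This approach gives up on the rewards near the cut. Our main result is that, up to constants, every algorithm must lose as much.

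**Theorem 2 (Lower bound on every graph).** *Let $b=\lceil2\log_K(mT)\rceil$. If $\kappa(b)>0$ and $K\ge(d^2m/\kappa(b))^{26d}$, then*
$$\mathrm{Reg}_1(T)\ge\frac{T\,\kappa(b)}{200\,d}.$$
*This holds even if the agent is given the rewards and $P_U$ for every set $U$ of at most $b$ machines.*

**Corollary 1 (Clean minimax bounds).** *Let $\beta=\log_KT$. Suppose that $T\ge m$, $6\le\beta\le m/10$ and $K\ge(10d^2\beta)^{26d}$. Then, for a universal constant $C$,*
$$\frac1{200d}\,T\,\kappa(5\beta)\ \le\ \mathrm{Reg}_1(T)\ \le\ C\,d^\tau\,T\,\kappa(\beta/6).$$

On a $D$-dimensional cubic grid, $\kappa(b)=\Theta_D(mb^{-1/D})$ for $b\le m/2$, by tiling and the edge-isoperimetric inequality [18]. For fixed $D$ and $\tau$, the minimax regret in the range of the corollary is therefore $\Theta\big(mT/(\log_KT)^{1/D}\big)$.

On an expander, $\kappa(b)=\Theta(m)$ for $b\le m/2$, so a sufficiently large constant $K$ meets the condition of Theorem 2. The regret is then $\Theta(mT)$ for exponentially many steps.

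For the production line we need no further condition on $K$, and we also obtain the dependence on the horizon.

**Theorem 3 (The production line).** *If $G$ is a path and $L\le K^m/2$, then, with universal constants,*
$$\mathrm{Reg}_1(T)=\Theta\Big(mT\min\Big\{1,\frac{\tau}{\log_KL}\Big\}\Big).$$

Our last result interpolates between these rates and the $\sqrt T$ rate of [2].

**Theorem 4 (Rare shocks).** *Let $0<p<1$ and $\alpha=\log K/\log(1/p)$. On $\mathcal M_p$, both UCRL-Clusters and PSRL satisfy*
$$\mathbb E[\mathrm{Regret}]\le21\,m^2\tau^2K^{6d}\,L^{\frac12+3d\alpha}\sqrt{\log(8mT^2)}.$$
*Conversely, if $L<(K/p^2)^m$, then*
$$\mathrm{Reg}_p(T)\ge\tfrac1{10}\,L^{\frac12+\frac{\alpha}{4+2\alpha}}.$$

For $\alpha\le1$ both exponents are $\frac12+\Theta_d(\alpha)$. The lower bound needs only $m=O(\log L)$ machines. It therefore rules out regret $\tilde O(\mathrm{poly}(m)\sqrt T)$ at every fixed $p>0$.

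## 5 Confidence sets

We estimate joint laws of small groups of machines. The shocks themselves are never estimated.

**Definition 3 (Tables).** The table of a nonempty set $U$ is $F_U(x)=(R_U(x),P_U(\cdot\mid x))$, where $R_U=|U|^{-1}\sum_{v\in U}R_v$.

By (1), $F_U$ is a function of $z=x[U^+]$. It is the conditional mean of the observed vector $(|U|^{-1}\sum_{v\in U}r_v,\ \mathbf e_{s'[U]})$, where $\mathbf e_y$ is the point mass at $y$.

Fix $U$, a step $i$ and $\delta\le1/L$. Put $u=|U^+|$ and $\iota=\log(8L/\delta)$. Let $n_k(z)$ count the episodes before $k$ that visited $z$ at step $i$, and let $\hat F_k(z)$ be the average of the vectors observed on those visits. The confidence set $\mathcal F_k(U,i)$ contains all tables $F$ with
$$\|F(z)-\hat F_k(z)\|_1\le\sqrt{5K^u\iota/n_k(z)}\qquad\text{whenever }n_k(z)>0.$$

**Lemma 1 (Coverage and widths).** *With probability at least $1-\delta$, the true table $F^*_U$ lies in $\mathcal F_k(U,i)$ for all $k\le L$. If random tables $F^k$ satisfy $\mathbb P(F^k\notin\mathcal F_k(U,i))\le1/L$ for each $k$, then*
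$$\mathbb E\sum_{k=1}^L\|(F^k-F^*_U)(x_{k,i})\|_1\le16\sqrt{K^{3u}L\iota}.$$

The proof is standard and appears in Appendix A. The hypothesis holds for the table of a posterior sample, because the sample and $M^*$ have the same law given the past [19].

## 6 Algorithms

Fix a partition into blocks. For each block $B$, put $B_0=B$ and $B_i=\{v:v^+\subseteq B_{i-1}\}$. These are the machines of $B$ that the outside cannot reach in $i$ steps. Given tables for the sets $B_i$, define $W_{B,\tau+1}=0$ and
$$Q_{B,i}(x)=|B_i|R_{B_i}(x)+\sum_yP_{B_i}(y\mid x)\,W_{B,i+1}(y),\qquad W_{B,i}(s)=\max_aQ_{B,i}(s,a).\tag{2}$$
Both functions are zero if $B_i$ is empty. Since $B_i^+\subseteq B_{i-1}$, they depend only on the machines in $B_{i-1}$. Also $0\le W_{B,i}\le\tau|B|$.

Each algorithm below selects $\mu_k$ at the start of episode $k$ and follows it for $\tau$ steps.

**Algorithm 1: PSRL [19, 20].**
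1. Draw $M_k$ from the posterior.
2. Take $\mu_k$ to be optimal for $M_k$ at every state and step.

**Algorithm 2: UCRL-Blocks,** with $\delta=1/T$.
1. For each block $B$, choose tables in $\mathcal F_k(B_i,i)$, $i\le\tau$, that maximize $\rho W_{B,1}$.
2. Let the machines of $B$ act greedily for the resulting $Q_{B,i}$.

**Algorithm 3: UCRL-Clusters,** with $b=\lceil\log L/(2\log(1/p))\rceil$ and $\delta=1/(Tmd^{2b})$.
1. Consider the models in $\mathcal M_p$ whose tables lie in $\mathcal F_k(U,i)$ for all $i$ and all connected $U$ with $|U|\le b$.
2. Let $M_k$ maximize $\rho V^M_1$ among them, or be arbitrary if there are none.
3. Take $\mu_k$ to be optimal for $M_k$.

Algorithm 2 can be implemented by extended value iteration [21] within each block. Given a partition with $b=O(\log_KT)$, it runs in time polynomial in $m$, $K$ and $T$. The other two algorithms assume exact planning, and we make no computational claim for them.

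## 7 Analysis

A superscript $*$ refers to $M^*$. A superscript $k$ refers to the model or tables chosen in episode $k$.

### 7.1 Cutting decomposition

Write $Q_i=\sum_BQ_{B,i}$ and $W_i=\sum_BW_{B,i}$, and let
$$\ell=\sum_{i=1}^\tau\sum_B|B\setminus B_i|.$$
A machine in $B\setminus B_i$ is within distance $i-1$ of an endpoint of a cut edge. Each cut edge accounts for at most $2\sum_{j<i}(d-1)^j\le2d^{i-1}$ such machines. So $\ell\le2d^\tau\kappa(b)$ for an optimal partition. On a path, $\ell$ is at most $\tau(\tau+1)$ times the number of cut edges.

**Lemma 2 (Bounding the loss from a cut).** *If the tables in (2) come from an MDP $M$ satisfying (1), then $Q_i\le Q^M_i\le Q_i+\ell$ and $W_i\le V^M_i\le W_i+\ell$.*

*Proof.* By linearity of expectation,
$$Q_i(x)=\sum_B\sum_{v\in B_i}R_v(x)+\sum_{s'}P(s'\mid x)W_{i+1}(s').$$
The blocks control disjoint action coordinates, so $W_i=\max_aQ_i$. Hence $Q_i$ and $W_i$ are the optimal value functions of $M$ after the rewards outside $\bigcup_BB_i$ are deleted at each step $i$. The deleted rewards total between $0$ and $\ell$. ∎

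*Proof of Theorem 1.* Both algorithms satisfy $W^k_i(s)\le Q^k_i(s,\mu_k(s,i))+g$ at every state. For UCRL-Blocks this holds with $g=0$. For PSRL it holds with $g=\ell$, by Lemma 2 applied to $M_k$. Replacing the chosen tables by the true ones in (2) gives, at $x=(s,\mu_k(s,i))$,
$$W^k_i(s)\le g+\sum_vR^*_v(x)+\sum_{s'}P^*(s'\mid x)W^k_{i+1}(s')+\sum_B\tau|B|\,\|(F^k_{B_i}-F^*_{B_i})(x)\|_1.$$
Telescope along the episode and apply Lemma 2 to $M^*$:
$$\mathbb E\Delta_k\le\ell+\tau g+\mathbb E[\rho W^*_1-\rho W^k_1]+\sum_{i,B}\tau|B|\,\mathbb E\|(F^k_{B_i}-F^*_{B_i})(x_{k,i})\|_1.$$
The third term is zero for PSRL. For UCRL-Blocks it is at most $m\tau/L$, since each block is optimistic except with probability $\tau\delta=1/L$. Summing over $k$ and applying Lemma 1 with $\delta=1/T$ and $u\le b$ gives
$$\mathbb E[\mathrm{Regret}]\le L(\ell+\tau g)+17m\tau^2\sqrt{K^{3b}L\log(8T^2)}.\tag{3}$$
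This proves the theorem. ∎

The argument used only (1). It therefore also covers shocks that are shared by arbitrarily many machines.

### 7.2 Cumulant decomposition

Lemma 1 of [2] says that the $L_1$ distance between two product measures is at most the sum of the distances between their factors. We now extend it to rare shocks. Let $\Lambda=d^26^{d+1}$.

**Lemma 3 (Bounding deviations under shared noise).** *Let $P,\tilde P$ be transition laws from $\mathcal M_p$, with $p\le1/(2\Lambda)$. For every $x$ and every integer $b\ge1$,*
$$\|P(x)-\tilde P(x)\|_1\le\sum_{U\text{ connected},\ |U|\le b}\Lambda^{|U|}\,\|P_U(x)-\tilde P_U(x)\|_1+8m\Lambda^{b+1}p^b.$$

*Proof.* Fix $x$ and omit it. Label the states of each machine $0,\dots,K-1$.

*An algebra of measures.* Define a product on $\mathbb R^K$ by $\mathbf e_y*\mathbf e_{y'}=\mathbf e_y+\mathbf e_{y'}-\mathbf e_0$. It has unit $\mathbf e_0$, and any two vectors $\mathbf e_y-\mathbf e_0$ multiply to zero. It is therefore commutative and associative. Its $m$-fold tensor power is an algebra of signed measures on $\mathcal S$, with unit written $1$.

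We regard a measure $\nu$ on the states of $U$ as an element of this algebra by putting $\mathbf e_0$ in the other coordinates. Multiplication by $\nu$ has $L_1$ operator norm at most $3^{|U|}\|\nu\|_1$. For measures on disjoint sets, $*$ is the tensor product.

Let $\Pi_U$ be the linear map that replaces $\mathbf e_y$ by $\mathbf e_y-\mathbf e_0$ in each coordinate of $U$. Its norm is at most $2^{|U|}$. Elements in the images of $\Pi_U$ and $\Pi_{U'}$ multiply to zero whenever $U$ meets $U'$. Expanding $\mathbf e_y=\mathbf e_0+(\mathbf e_y-\mathbf e_0)$ gives
$$P=1+\sum_{U\ne\emptyset}\Pi_UP_U.$$

Define $c_U$ recursively by $\Pi_UP_U=\sum_\sigma\prod_{B\in\sigma}c_B$, where $\sigma$ ranges over the partitions of $U$. Then $c_U$ lies in the image of $\Pi_U$. It is the joint cumulant of the vectors $\mathbf e_{s'[v]}-\mathbf e_0$, $v\in U$. So it vanishes whenever $s'[U]$ splits into two independent groups, and in particular when $U$ is disconnected. Taking products over connected $U$, we obtain
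$$P=\prod_U(1+c_U),\qquad\tilde P=P*\prod_U(1+\tilde c_U-c_U).$$
With $\zeta=\sum_U3^{|U|}\|\tilde c_U-c_U\|_1$, it follows that
$$\|\tilde P-P\|_1\le\min\{2,\exp(\zeta)-1\}\le2\zeta.\tag{4}$$

*A formula for $c_U$.* Let $U$ be connected, with $n=|U|$. Möbius inversion on the lattice of partitions of $U$ into connected parts gives
$$c_U=\Pi_U\sum_\sigma\chi(\sigma)\bigotimes_{B\in\sigma}P_B,\tag{5}$$
where $\chi(\sigma)$ is the Möbius function from $\sigma$ to $\{U\}$. By Whitney's formula [22], $\chi(\sigma)=\sum_J(-1)^{|J|}$, where $J$ ranges over the sets of edges between distinct parts that connect all the parts. A pair $(\sigma,J)$ is determined by two disjoint sets of edges inside $U$, namely $J$ and the edges within parts. Hence $\sum_\sigma|\chi(\sigma)|\le3^{dn/2}\le2^{dn}$.

*Small sets.* Apply Lemma 1 of [2] to the products in (5). Marginalization contracts $L_1$ distance, so
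$$\|c_U-\tilde c_U\|_1\le n\,2^{(d+1)n}\|P_U-\tilde P_U\|_1.$$
The contribution of $U$ to $2\zeta$ is therefore at most $\Lambda^n\|P_U-\tilde P_U\|_1$.

*Large sets.* Write $\lambda_e=\mathbf e_0+p_e(\nu_e-\mathbf e_0)$, with $\nu_e$ a probability measure and $p_e\le p$. Treat the $p_e$ as variables in $[0,1]$. Then $P_B$ is a polynomial whose coefficients have total $L_1$ norm at most $3^{d|B|}$. By (5), the coefficients of $c_U$ have total norm at most $(2\cdot6^d)^n$.

If the edges with $p_e>0$ do not connect $U$, then $c_U=0$. So the edges appearing in any monomial of $c_U$ must connect $U$, and each monomial has degree at least $n-1$. Thus $\|c_U\|_1\le(2\cdot6^d)^np^{n-1}$, and likewise for $\tilde c_U$. There are at most $md^{2n}$ connected sets of size $n$, so the sets larger than $b$ contribute at most
$$4m\sum_{n>b}\Lambda^np^{n-1}\le8m\Lambda^{b+1}p^b$$
to $2\zeta$. The lemma follows from (4). ∎

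### 7.3 Regret bounds for rare shocks

*Proof of the upper bound in Theorem 4.* If $\alpha\ge1/(6d)$, the bound exceeds $mT$ and is trivial. Otherwise $p<K^{-6d}$. Since $K\ge5$, we have $d\le K^{d/4}$ and $\Lambda\le K^{5d/2}$, so Lemma 3 applies.

Take $b$ and $\delta$ as in Algorithm 3. There are at most $md^{2b}$ connected sets of size at most $b$. Hence $M^*$ satisfies all the constraints of that algorithm with probability at least $1-1/L$. For both algorithms, then, $\mathbb E[\rho V^{M^*}_1-\rho V^{M_k}_1]\le m\tau/L$, and the tables of $M_k$ satisfy the hypothesis of Lemma 1.

Telescoping $V^{M_k}_i\in[0,m\tau]$ along the episode gives
$$\mathbb E\Delta_k\le\frac{m\tau}L+\sum_i\mathbb E\Big[\sum_v|R^k_v-R^*_v|(x_{k,i})+\frac{m\tau}2\|(P^k-P^*)(x_{k,i})\|_1\Big].$$
Apply Lemma 3 and then Lemma 1 with $u\le(d+1)b$. The singleton tables account for the reward errors. We obtain
$$\mathbb E[\mathrm{Regret}]\le m\tau+m^2\tau^2\Big(16\,d^{2b}\Lambda^bK^{3(d+1)b/2}\sqrt{L\iota}+4\Lambda^{b+1}p^bL\Big).$$
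Now $\iota\le d^{2b}\log(8mT^2)$ and $p^b\le L^{-1/2}$. Both $d^{3b}\Lambda^bK^{3(d+1)b/2}$ and $\Lambda^{b+1}$ are at most $K^{6db}$. Finally, $K^{6db}\le K^{6d}L^{3d\alpha}$. ∎

### 7.4 Lower bounds from local codes

We need a local system of equations with two properties. Small connected groups of equations must be independent, and a random right-hand side must violate many equations. The next lemma is proved in Appendix B.

**Lemma 4 (A local code on every graph).** *Let $b\ge1$ be an integer with $\kappa=\kappa(b)>0$. Put $\epsilon=\kappa/(dm)$ and $t=\lceil6\log_2(d/\epsilon)\rceil$. There are an induced subgraph $H$ of $G$ and a matrix $A$ over $\mathbb F_2$ with the following properties.*

1. *Each edge of $H$ owns $4t$ columns. Each vertex of $H$ owns at most $3td$ rows, which vanish outside the columns of its edges.*
2. *If a vertex set $I$ induces components of size at most $b$, then the rows owned by $I$ are linearly independent.*
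3. *For uniformly random $y$, with probability at least $\frac12$, every $z$ has $(Az)[v]\ne y[v]$ at more than $\kappa/(16d)$ vertices $v$.*

*Proof of Theorem 2.* Since $d/\epsilon\ge4$, we have $t\le6.5\log_2(d/\epsilon)$. The hypothesis therefore gives $K\ge2^{4td}$ and $K\ge d^4$. Machines outside $H$ are idle and earn nothing. Each edge of $H$ carries a uniform shock in $\mathbb F_2^{4t}$. Each machine of $H$ has a key $a^*[v]$, drawn independently and uniformly from its actions.

The machines of $H$ start in a state called *ready* and repeat a two-step round.

- **Guess.** From *ready*, machine $v$ earns nothing and moves to a state $y[v]$. If $a[v]=a^*[v]$, then $y[v]=(A\omega)[v]$. Otherwise $y[v]$ is drawn uniformly using private randomness.
- **Solve.** Assign each edge to one of its endpoints in advance. The actions now specify a vector $z$, with each machine choosing the coordinates of its assigned edges. Machine $v$ earns $1$ if $(Az)[v]=y[v]$ and $0$ otherwise. It then returns to *ready*.

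The alphabets are large enough for this, and property 1 places the MDP in $\mathcal M_1$. The rewards do not depend on the key. By property 2, neither does $P_U$ when $|U|\le b$.

An agent that plays the key receives $y=A\omega$ and can satisfy every equation. The expected regret is therefore the expected number of violations, summed over all rounds. The number of rounds is $L\lfloor\tau/2\rfloor\in[T/3,T/2]$.

Call a guess *lucky* if it matches the key on some connected set of $b+1$ machines. After any other guess, property 2 shows that $y$ is exactly uniform. Consider a null model in which $y$ is always uniform. For each key, the two models generate the same law of the history up to the first lucky guess. In the null model the guesses are independent of the key. So the probability of ever making a lucky guess is at most
$$\frac T2\,md^{2b}K^{-(b+1)}\le\frac{mT}2K^{-b/2}\le\frac12.$$
In each round, then, the guess is not lucky with probability at least $\frac12$. Given this, property 3 forces more than $\kappa/(16d)$ violations with probability at least $\frac12$. Averaged over keys, the expected regret is at least
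$$\frac T3\cdot\frac14\cdot\frac{\kappa}{16d}\ge\frac{T\kappa}{200d}.\qquad∎$$

### 7.5 Lower bounds from parity

The remaining lower bounds use one gadget. Take a rooted tree of $n$ machines, a key $a^*$ chosen uniformly from its $K^n$ joint actions, and $\theta\in[0,1]$. Each tree edge carries a shock that equals $0$ with probability $1-p$ and $\pm1$ with probability $p/2$ each.

At step 1, machine $v$ moves from *ready* to a sign $y_v$ with conditional mean
$$\theta\,\mathbb 1\{a[v]=a^*[v]\}\prod_{e\ni v}\omega_e,$$
where the product is over tree edges. Every nonempty proper subset $U$ of the tree has an edge leaving it, so $\mathbb E\prod_{v\in U}y_v=0$. Hence
$$\mathbb P(y\mid a)=2^{-n}\Big(1+\eta\,\mathbb 1\{a=a^*\}\prod_vy_v\Big),\qquad\eta=\theta^np^{n-1}.\tag{6}$$

At step 2, each non-root machine chooses a sign $z_e$ for the edge to its parent. Machine $v$ *passes* if $\prod_{e\ni v}z_e=y_v$. Working upward from the leaves, the agent can always make every non-root machine pass. It can make all machines pass exactly when $\prod_vy_v=1$.

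*Proof of the lower bound in Theorem 3.* Let $n=\lceil\log_K(2L)\rceil\le m$. Place gadgets with $p=\theta=1$ and independent keys on $\lfloor m/n\rfloor\ge m/(2n)$ disjoint segments of length $n$. Any remaining machines are idle.

At step 2 a machine becomes *working* if it passes and *broken* otherwise. From then on, a machine is broken after a step if it, or a neighbor in its segment, was broken before the step. A machine earns $1$ at each step that leaves it working. This construction uses five states.

Playing the keys lets the agent keep every machine working. One failure in a segment costs at least
$$\sum_{i=1}^{\tau-1}\min\{i,n\}\ge\sum_{i=1}^{\tau-1}\frac i\tau\min\{\tau,n\}\ge\frac\tau4\min\{\tau,n\}.$$
Fix a segment and condition on the other keys. By (6), the signs of this segment are uniform until its key is played. As in Section 7.4, its key is played within $L$ episodes with probability at most $LK^{-n}\le\frac12$. Any other guess produces a failure with probability at least $\frac12$. The expected regret is therefore at least
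$$L\cdot\frac m{2n}\cdot\frac14\cdot\frac\tau4\min\{\tau,n\}=\frac{mT}{32}\min\Big\{1,\frac\tau n\Big\}.$$
Since $n\le2\max\{\tau,\log_KL\}$, the claim follows. ∎

*Proof of the lower bound in Theorem 4.* Let $\nu=\log L/\log(K/p^2)$ and $n=\lfloor\nu\rfloor+1\le m$. Place one gadget on a subtree of $G$ with $n$ vertices. Choose $\theta$ so that $\eta=p^\nu/2$, which is possible because $\nu\ge n-1$. Then $\eta^2L=K^\nu/4\le K^n/4$.

Pay $1$ for each machine that passes at step 2, and nothing else. By (6), each episode that does not begin with the key has regret at least $\eta/2$.

We finish with the usual bandit argument [23]. Let $N_a$ count the episodes whose first joint action on the tree is $a$. Let $\mathbb E_0$ refer to the model with uniform signs. Each play of the key contributes $-\frac12\log(1-\eta^2)\le\eta^2$ to the relative entropy of that model with respect to the true one. By Pinsker's inequality,
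$$\mathbb E_{a^*}N_{a^*}\le\mathbb E_0N_{a^*}+L\sqrt{\eta^2\,\mathbb E_0N_{a^*}/2}.$$
By Jensen's inequality, the average of the right side over keys is at most
$$L\big(K^{-n}+\sqrt{\eta^2L/(2K^n)}\big)\le L\big(\tfrac15+\tfrac1{\sqrt8}\big)<\tfrac35L.$$
The expected regret is therefore at least $\eta L/5=p^\nu L/10$. Finally, $p^\nu=L^{-1/(2+\alpha)}$, which gives the stated exponent. ∎

Corollary 1 and the upper bound in Theorem 3 follow by choosing the block size. The calculation is in Appendix C.

## 8 Conclusion

Locality and a small number of parameters are not enough for efficient reinforcement learning in factored systems. Once neighbors share noise, an agent can in the worst case do little better than cut the graph into pieces it has time to learn. When shared noise is rare the classical rate is approached continuously, but it is reached only under independence.

Several questions remain. On general graphs our lower bound needs an alphabet polynomial in $m/\kappa(b)$, and we do not know whether a constant alphabet always suffices. Our general bounds match only for fixed degree and horizon, whereas the bound for the line is sharp in the horizon. We have also determined the excess exponent for rare shocks only up to a factor depending on the degree.

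## A Bounding the widths of confidence sets

We prove Lemma 1. Fix $z$, an integer $n\le L$ and a sign vector. The inner product of the sign vector with an observed vector lies in an interval of length $3$. Apply the Azuma–Hoeffding inequality to the first $n$ visits to $z$. The average inner product exceeds its mean by more than $\sqrt{5K^u\iota/n}$ with probability at most $\exp(-K^u\iota)$.

There are at most $2^{1+K^u}$ sign vectors, $K^{2u}$ values of $z$ and $L$ values of $n$. Since
$$(1+K^u)\log2+2u\log K+\log(L/\delta)\le2K^u+\log(L/\delta)\le K^u\iota,$$
a union bound proves the first claim.

Write $z_k=x_{k,i}[U^+]$. Any two tables are within distance $3$ at every point. If both lie in $\mathcal F_k(U,i)$, their distance at $z_k$ is at most $2\sqrt{5K^u\iota/\max\{1,n_k(z_k)\}}$. If $z$ is visited $N_z$ times in all, then
$$\sum_k\max\{1,n_k(z_k)\}^{-1/2}\le\sum_z3\sqrt{N_z}\le3\sqrt{K^{2u}L}.$$
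The episodes in which one of the two tables lies outside the confidence set contribute at most $3L\cdot2/L=6$ in expectation. The total is at most $6\sqrt{5K^{3u}L\iota}+6\le16\sqrt{K^{3u}L\iota}$. ∎

## B Constructing the local code

We prove Lemma 4. For weights $w$ on vertices, write $w(U)=\sum_{v\in U}w_v$. Write $\partial U$ for the set of edges of $H$ with exactly one endpoint in $U$.

The first step converts the cutting cost into vertex weights. The weights may be negative, which avoids the logarithmic loss in the rounding of [15].

**Lemma 5 (Dual weights).** *Every graph $H$ has real vertex weights such that $w(H)\ge\kappa_H(b)$ and $w(U)\le|\partial U|$ whenever $|U|\le b$.*

*Proof.* By linear programming duality, the largest feasible value of $w(H)$ equals the minimum of $\sum_Uq_U|\partial U|$. Here $q\ge0$ ranges over weightings of the nonempty sets of size at most $b$ with $\sum_{U\ni v}q_U=1$ for every $v$.

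Given such a $q$, round it as in [16]. Draw sets independently with probabilities proportional to $q$, and assign each vertex to the first set that contains it. The resulting blocks have size at most $b$.

An edge $e$ is cut only if the first set meeting it contains exactly one endpoint. The sets meeting $e$ have total weight at least $1$, so this has probability at most $\sum_{U:e\in\partial U}q_U$. Summing over edges gives $\kappa_H(b)\le\sum_Uq_U|\partial U|$. ∎

*Proof of Lemma 4.* Since $\kappa\le dm/2$, we have $\epsilon\le\frac12$. Hence $t\ge12$ and $2^t\ge256d^2/\epsilon^2$.

*Step 1: an expanding subgraph.* Starting from $G$, repeatedly remove any nonempty set $U$ of at most $b$ vertices that has fewer than $\epsilon|U|$ edges to the other remaining vertices. This cuts at most $\epsilon m\le\kappa/2$ edges in total. The remaining induced subgraph $H$ satisfies
$$\kappa_H(b)\ge\kappa/2,\qquad|\partial U|\ge\epsilon|U|\quad\text{for }|U|\le b.\tag{7}$$
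Every component of $H$ has more than $b$ vertices, so $H$ has at most $\kappa_H(b)$ components.

*Step 2: integer weights.* Take $w$ from Lemma 5 and root a spanning tree in each component. Let $f_v\in[0,1)$ be the fractional part of $(t-1)$ times the total weight of the subtree rooted at $v$. Then
$$\xi_v=(t-1)w_v-f_v+\sum_{v'\text{ child of }v}f_{v'}$$
is an integer. When we sum over $U$, the terms from tree edges inside $U$ cancel. Each tree edge in $\partial U$ adds at most $1$. When we sum over all of $H$, each root subtracts less than $1$. Therefore
$$\xi(U)\le t|\partial U|\quad\text{for }|U|\le b,\qquad\xi(H)\ge(t-2)\kappa_H(b).\tag{8}$$

*Step 3: a random matrix.* Give each edge $4t$ columns. Give vertex $v$ exactly $\max\{0,2t\deg v+\xi_v\}$ rows, with degrees taken in $H$. By (8) for singletons, this is at most $3td$. The number of rows exceeds the number of columns by at least $\xi(H)$. Fill the entries permitted by property 1 with independent uniform bits.

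The *support* of a vector $\gamma$ indexed by rows is the set of vertices on whose rows it is nonzero. Call $\gamma\ne0$ *bad* if $\gamma^\top A=0$ and its support is connected and has size at most $b$.

Fix a connected set $U$ with $|U|\le b$, and let $\mathrm{vol}(U)=\sum_{v\in U}\deg v$. At most $2^{2t\,\mathrm{vol}(U)+\xi(U)}$ vectors have support exactly $U$; there are none if some vertex of $U$ owns no rows. For each such vector, $\gamma^\top A$ is uniform on the columns of the edges meeting $U$. There are $2t\,\mathrm{vol}(U)+2t|\partial U|$ of these columns. By (8), the expected number of bad vectors with support $U$ is at most $2^{-t|\partial U|}$.

We count these sets by their boundaries, as in [24]. Fix a vertex $v$ and consider those $U\ni v$ with $|\partial U|=j$. By (7), $j\ge1$ and $|U|\le j/\epsilon$. Explore $U$ from $v$ as follows. Take the first unexamined edge at a discovered vertex and record whether it lies in $\partial U$. If it does not, discover its other endpoint.

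The record determines $U$. It has length at most $dj/\epsilon$ and marks exactly $j$ edges. So there are at most $\binom{\lfloor dj/\epsilon\rfloor}{j}\le(\mathrm ed/\epsilon)^j$ such sets. The expected number of bad vectors is therefore at most
$$m\sum_{j\ge1}\big(\mathrm ed\,2^{-t}/\epsilon\big)^j\le m\sum_{j\ge1}(\epsilon/2)^j\le\epsilon m\le\kappa/2.$$

*Step 4: removing short dependencies.* Fix a matrix with at most $\kappa/2$ bad vectors. For each bad vector, delete one row on which it is nonzero. Call the result $A$.

Each column involves only two adjacent vertices. A dependency among rows therefore restricts to a dependency on each component of its support. If property 2 failed, one of these restrictions would be a bad vector vanishing on all deleted rows, which is impossible.

*Step 5: most right-hand sides are far from solvable.* By (7) and (8), the rows of $A$ still outnumber its columns by at least $(t-3)\kappa/2\ge3t\kappa/8$.

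Let $h=\kappa/(16d)=\epsilon m/16$. There are at most $(\mathrm em/h)^h\le2^{th}$ vertex sets of size at most $h$. Each such set owns at most $3tdh$ rows. The fraction of vectors $y$ that agree with some $Az$ outside at most $h$ vertices is therefore at most
$$2^{-3t\kappa/8}\cdot2^{4tdh}=2^{-t\kappa/8}\le\tfrac12.$$
This is property 3. ∎

## C Clean bounds

*Proof of Corollary 1.* For the lower bound, $T\ge m$ gives $b=\lceil2\log_K(mT)\rceil\le5\beta\le m/2$. Hence $\kappa(b)\ge\kappa(5\beta)\ge m/(10\beta)$. The assumption on $K$ now implies the hypothesis of Theorem 2.

For the upper bound, apply Theorem 1 with $b=\lfloor\beta/6\rfloor$, so that $K^{3b}\le\sqrt T$. The second term is at most $17m\tau^2T^{3/4}\sqrt{\log(8T^2)}$. We have $m\le\kappa(\beta/6)\log T$ and $\tau^2\le2d^\tau$. So this term is at most a universal constant times $d^\tau T\kappa(\beta/6)$. ∎

*Proof of the upper bound in Theorem 3.* If $\log_KL\le6\tau$, the trivial bound $mT$ suffices. Otherwise take $b=\lfloor\frac16\log_KL\rfloor\ge\frac1{12}\log_KL$ and cut the path into intervals of length $b$, using at most $m/b$ cuts. Then
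$$L\ell\le\frac{Lm\,\tau(\tau+1)}{b}\le\frac{18\,mT\tau}{\log_KL}.$$
In this case $T\le L^2$. The second term of (3) is therefore at most $17mT\tau L^{-1/4}\sqrt{\log(8L^4)}$, which is $O(mT\tau/\log_KL)$. Applying (3) with $g=0$ completes the proof. ∎
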